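# THE BERNOULLI THEOREM FOR VECTOR-VALUED READS: QUADRATIC GEOMETRY OF ROUNDING NOISE IN COTYPE 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The worst error that a family of linear reads can extract from a stochastically rounded cache is governed by $\mathbb E\sup_U\|U\varepsilon\|$, where $\varepsilon$ is a vector of random signs. For scalar reads, the Bednorz–Latała theorem splits each read into a part controlled by the boundedness of the signs and a part controlled by Gaussian noise. For Euclidean reads, such a splitting was recently obtained when the reads have tensor form. We prove it for every bounded family of linear maps from $\mathbb R^N$ into a normed space $Y$ of cotype 2, such as Hilbert space, $L_1$ or the trace class. Both parts are linear maps into $Y$, and the constant depends only on the cotype 2 constant. This answers Kwapień's decomposition problem positively in $\ell_\infty(Y)$. The splitting follows from a structure theorem: every squared read is dominated, at the correct scale, by a convex combination of squared coordinates and normalized squared projections onto subspaces from one catalogue. A union bound over the catalogue therefore gives the order of the expected supremum. In particular, this characterizes the expected square root of a supremum of positive semidefinite Bernoulli quadratic forms, and a version without the coordinates does the same for Gaussian forms. Such domination holds exactly when $Y$ has cotype 2. For every $q>2$, the splitting has no uniform constant over subspaces of $\ell_q$.

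## 1 INTRODUCTION

Rounding a cache of $N$ numbers creates one error vector, which every later read then sees through a linear map. Absorb the grid spacings into these maps, and let $\mathcal U$ be the resulting bounded family of maps from $\mathbb R^N$ to a normed output space $Y$. Three quantities measure the family:

$$\mathcal B(\mathcal U)=\mathbb E\sup_{U\in\mathcal U}\|U\varepsilon\|,\qquad \mathcal G(\mathcal U)=\mathbb E\sup_{U\in\mathcal U}\|Ug\|,\qquad \operatorname{amp}(\mathcal U)=\sup_{U\in\mathcal U}\ \max_{x\in[-1,1]^N}\|Ux\|. \tag{1}$$

Here $\varepsilon$ is a uniform sign vector and $g$ is a standard Gaussian vector. The first quantity gives the order of the uniform rounding error. The other two bound it, through cancellation and through boundedness.

For $Y=\mathbb R$, the Bernoulli theorem of Bednorz & Latała (2014) says that these two mechanisms together explain $\mathcal B$. Anonymous (2027) extended this to the Euclidean reads $x\mapsto s^\top x$ of an array $x\in\mathbb R^{n\times d}$, which describe one attention head with one grid per token. That proof averages a scalar decomposition over permutations of the channels. The symmetry is lost when spacings depend on the channel, or when an output projection mixes channels and heads.

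We ask whether the Bernoulli theorem holds for vector-valued reads with no symmetry. The scalar theorem splits each functional $U^*y^*$, but the pieces depend nonlinearly on $y^*$ and so do not define reads. Taking their linear parts loses a factor $\sqrt d$ when $Y=\ell_2^d$. The same obstacle lies behind a problem of Kwapień (Bednorz & Latała, 2014, Problem 1.3), who asked for a Bernoulli decomposition inside a given normed space.

We remove this loss whenever $Y$ has cotype 2. If $\kappa$ is its cotype 2 constant, each $U\in\mathcal U$ is a sum $V_U+W_U$ of linear maps into $Y$ with

$$\operatorname{amp}(\{W_U\})+\mathcal G(\{V_U\})\le C\kappa\log(2\kappa)\,\mathcal B(\mathcal U) \tag{2}$$

(Theorem 9). The source of this splitting is a pointwise inequality (Theorem 8). There is one finite set of subspaces $E$, with prices $p_E\ge\dim E$ and $\sum_E e^{-p_E}\le1$, such that

$$\|Ux\|\le C\kappa\log(2\kappa)\,\mathcal B(\mathcal U)\,\Big(\sum_i\lambda_i x_i^2+\sum_E\lambda_E\frac{|P_Ex|^2}{p_E}\Big)^{1/2}\qquad(x\in\mathbb R^N). \tag{3}$$

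Only the convex weights $\lambda$ depend on $U$.

Three reductions prove Eq. (3). Medians make the bounded part of the scalar decomposition linear (Section 2). The derivative of a nearest-point map turns the nets of generic chaining into subspaces (Section 3). An iteration then passes from Gaussian averages to pointwise bounds (Section 4).

**Contributions.** (i) The Bernoulli theorem for arbitrary bounded families of maps into a cotype 2 space (Theorem 9). (ii) A two-sided description of $\mathcal B$ and $\mathcal G$ for these families by quadratic domination (Theorem 8). (iii) A comparison principle for random positive semidefinite matrices, and Gaussianization for cotype 2 reads with large symmetry orbits (Corollaries 10 and 11). (iv) Necessity of cotype 2 for Eq. (3), and failure of Eq. (2) in cotype $q>2$ (Theorem 12).

**Related work.** The scalar theorem has recent proofs by Liu & Zadik (2026) and Bednorz et al. (2026a), and Hu et al. (2026) extend it to variables with log-concave tails. These results decompose sets of coefficient vectors. Kwapień's problem has a positive answer in $\ell_\infty$ by the scalar theorem. In a space of finite cotype it has one with a constant depending on the space (Maurey & Pisier, 1976). Neither fact covers $\ell_\infty(\ell_2)$. Eq. (3) is a semidefinite counterpart of the convex hull theorems for scalar processes (Talagrand, 2021; Bednorz & Latała, 2014, Corollary 1.2). For Euclidean reads, Krahmer et al. (2014) give an upper bound by chaining in the operator norm, and Bednorz et al. (2026b) prove an operator-norm Sudakov minoration for Gaussian chaos.

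Several of our tools adapt known ideas. Section 2 uses the self-correction of Blum et al. (1993), which Fleming & Yoshida (2020) brought to Gaussian space. Section 3 uses Stein's formula for the degrees of freedom of a projection estimator (Stein, 1981; Meyer & Woodroofe, 2000). The absorption argument in Section 4 is modeled on the factorization theorem of Pisier (1980). The final minimax step is the usual proof of Pietsch domination (Pisier, 1986).

## 2 First reduction: bounded parts become linear

**Setup.** All spaces are real. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $P_E$ for the orthogonal projection onto $E$. The letters $c,C,C_0,C_1$ denote positive absolute constants. The vector $\eta$ is standard Gaussian in $\mathbb R^k$, where $k$ is arbitrary.

The cotype 2 constant $\kappa=\kappa(Y)\ge1$ is the least number such that

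$$\sum_r\|y_r\|^2\le\kappa^2\,\mathbb E\Big\|\sum_r\eta_ry_r\Big\|^2\qquad\text{for all finite sequences in }Y.$$

It equals $1$ for Hilbert space. It is bounded by an absolute constant for $L_p$ and for the Schatten classes $S_p$, $1\le p\le2$ (Tomczak-Jaegermann, 1974). Put $\bar\kappa=\kappa\log(2\kappa)$.

A cache with grid spacings $h\in(0,\infty)^N$ and linear reads $A$ gives the family $\mathcal U=\{A\operatorname{diag}(h)\}$. Among conditionally unbiased encoders on these grids, the minimax expected uniform error lies in $[\frac12\mathcal B(\mathcal U),\mathcal B(\mathcal U)]$. This is Theorem 2 of Anonymous (2027), whose proof uses only that the loss is a seminorm. We use this fact for interpretation alone.

**Definition 1 (Lists and catalogues).** For $p\ge1$, a *$p$-list* is a nonempty set $\mathcal F$ of at most $e^p$ subspaces of $\mathbb R^N$, each of dimension at most $p$. Write $d(t,\mathcal F)=\min_{F\in\mathcal F}|P_{F^\perp}t|$.

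A *catalogue* is a finite set $\mathcal E$ of subspaces, including $\mathbb R^N$, with prices $p_E\ge\max\{1,\dim E\}$ such that $\sum_Ee^{-p_E}\le1$. Put

$$\mathcal K_0(\mathcal E)=\operatorname{conv}\{P_E/p_E:E\in\mathcal E\},\qquad \mathcal K(\mathcal E)=\operatorname{conv}\big(\mathcal K_0(\mathcal E)\cup\{e_ie_i^\top:i\le N\}\big).$$

For a square-integrable random vector $Z$, let $[Z]_{\mathcal E}^2=\max_{Q\in\mathcal K(\mathcal E)}\mathbb E\langle Z,QZ\rangle$. On deterministic vectors, $[\cdot]_{\mathcal E}$ is a norm.

The *Gaussian version* of a statement replaces $\varepsilon$ by $g$ and $\mathcal K$ by $\mathcal K_0$ throughout.

**Lemma 2 (Union bound).** Let $\Sigma$ be a random positive semidefinite matrix such that

$$\mathbb E\exp\big(\tfrac14\operatorname{tr}P\Sigma\big)\le e^{\operatorname{rank}P}\quad\text{for every orthogonal projection }P. \tag{4}$$

Then $\mathbb E\max\{1,\max_E\operatorname{tr}(P_E\Sigma)/p_E\}\le12$ for every catalogue. Condition (4) holds for $\varepsilon\varepsilon^\top$ and $gg^\top$.

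*Proof.* For $u\ge0$, Markov's inequality gives $\Pr\{\operatorname{tr}P_E\Sigma>(8+4u)p_E\}\le e^{-p_E-u}$. Sum over $E$ and integrate in $u$. For $X\in\{\varepsilon,g\}$ and an independent Gaussian $g'$,

$$\mathbb Ee^{|PX|^2/4}=\mathbb Ee^{\langle X,Pg'\rangle/\sqrt2}\le\mathbb Ee^{|Pg'|^2/4}=2^{\operatorname{rank}P/2}.\qquad\square$$

We will apply the scalar Bernoulli theorem to a random functional $\tau\eta$ and then repair the nonlinearity of the two pieces. Let $\xi_1,\dots,\xi_5$ be independent copies of $\eta$, and put

$$\eta_j^\pm=\tfrac12\eta\pm\tfrac{\sqrt3}{2}\xi_j .$$

Each $\eta_j^\pm$ is standard Gaussian, and $\eta_j^++\eta_j^-=\eta$. For an integrable $f:\mathbb R^k\to\mathbb R$, define its correction and its defect by

$$\tilde f=\operatorname*{median}_{j\le5}\big(f(\eta_j^+)+f(\eta_j^-)\big),\qquad \delta(f)=\mathbb E\big|f(\eta)-f(\eta_1^+)-f(\eta_1^-)\big|.$$

**Lemma 3 (Self-correction).** There is $v\in\mathbb R^k$ with $|v|\le3\|f\|_{L_1}$ and $\|\tilde f-\langle v,\eta\rangle\|_{L_2}\le C\delta(f)$.

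The lemma converts an $L_1$ defect into an $L_2$ error. Both exponents are needed: averages of absolute values preserve Gaussian width, and $L_2$ errors add across coordinates.

**Proposition 4 (First reduction).** Let $\|\cdot\|$ be a norm on $\mathbb R^N$ with $\mathbb E\|\varepsilon\|\le1$ and dual norm $\|\cdot\|_*$. There are $2^{\ell+1}$-lists $\mathcal F_\ell$, $\ell\ge0$, with the following property. For every $k$, every $\tau\in\mathbb R^{N\times k}$ with $\mathbb E\|\tau\eta\|_*=1$ is a sum $\alpha+\rho$ such that

$$\sum_{i\le N}|\alpha_i|+\|\rho\|_{\rm HS}+\sum_{\ell\ge0}2^{\ell/2}\,\mathbb E\,d(\rho\eta,\mathcal F_\ell)\le C, \tag{5}$$

where $\alpha_i$ are the rows of $\alpha$. If instead $\mathbb E\|g\|\le1$, the same holds with $\alpha=0$.

*Proof idea.* Write $\tau\eta=x(\eta)+z(\eta)$, with $x$ small in $\ell_1$ and $z$ in a multiple of a set of small Gaussian width. Since the sum is linear, $x$ and $z$ have the same vector of defects. That vector is therefore small in both senses, and its largest coordinates can be read off from a short list. Away from those coordinates, the corrected $z$ is close to a linear map (Appendix B). □

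## 3 Second reduction: nets become subspaces

In Eq. (5), the subspace nearest to $\rho\eta$ may change with $\eta$. We need one subspace for the whole matrix $\rho$, which means exchanging a minimum and an expectation.

**Lemma 5 (Exchange).** For every $p$-list $\mathcal F$ there is a $C_0p$-list $\mathcal F^\sharp$ such that, for every $k$ and every $\rho\in\mathbb R^{N\times k}$,

$$\min_{E\in\mathcal F^\sharp}\|P_{E^\perp}\rho\|_{\rm HS}\le\tfrac12\|\rho\|_{\rm HS}+C_0\,\mathbb E\,d(\rho\eta,\mathcal F).$$

*Proof idea.* Add Gaussian noise to $\rho\eta$ and project onto the convex hull of a bounded part of the list. Integration by parts in the noise shows that the Jacobian of this projection has trace $O(p)$. Integration by parts in $\eta$ shows that the Jacobian almost fixes $\rho$. Its large eigenspace is the required subspace. A change of measure produces it from pure noise with probability $e^{-O(p)}$ (Appendix C). □

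**Proposition 6 (Second reduction: bounded lifting).** Let $\|\cdot\|$ be a norm on $\mathbb R^N$ with $\mathbb E\|\varepsilon\|\le1$. There is a catalogue $\mathcal E$ such that every $w\in\mathbb R^{N\times k}$ admits a random vector $Z=Z(\eta)$ with

$$\mathbb E[Z\eta^\top]=w,\qquad \|Z\|\le C\,[w\eta]_{\mathcal E}\quad\text{almost surely}.$$

The Gaussian version also holds.

*Proof idea.* Apply Lemma 5 once at each level of Eq. (5). The factor $\frac12$ beats the growth factor $\sqrt2$ of the chaining weights. The Hahn–Banach theorem turns the resulting estimate into $Z$ (Appendix C). □

## 4 Third reduction: cotype 2 norms become quadratic forms

The output space has played no role so far. It enters when we remove the nonlinear part of $Z$.

**Proposition 7 (Third reduction).** Let $\|\cdot\|$ be a seminorm on $\mathbb R^N$ with $\mathbb E\|\varepsilon\|\le1$. There is a catalogue $\mathcal E$ with the following property. For every $Y$ of cotype 2, every linear $U:\mathbb R^N\to Y$ satisfying $\|Ux\|\le\|x\|$ for all $x$, and every square-integrable random vector $X$,

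$$\big(\mathbb E\|UX\|^2\big)^{1/2}\le C\bar\kappa\,[X]_{\mathcal E}.$$

The Gaussian version also holds.

*Proof idea.* By Lemma 2, the norm defined by a catalogue again has bounded mean on random signs. Proposition 6 can therefore be applied repeatedly without any growth of constants. Each lifting is then bounded for the previous catalogue, and smoothing shrinks its nonlinear part enough to absorb it (Appendix D). □

## 5 The structure theorem

Let $\mathcal C(\mathcal U)$ be the infimum of the numbers $\Lambda\ge0$ for which some catalogue $\mathcal E$ has this property: every $U\in\mathcal U$ admits $Q_U\in\mathcal K(\mathcal E)$ with

$$\|Ux\|^2\le\Lambda^2\langle x,Q_Ux\rangle\qquad\text{for all }x\in\mathbb R^N. \tag{6}$$

Define $\mathcal C_0(\mathcal U)$ in the same way with $\mathcal K_0$. Neither definition involves probability.

**Theorem 8 (Quadratic domination).** For every $N$, every normed space $Y$ of cotype 2, and every bounded nonempty family $\mathcal U$ of linear maps $\mathbb R^N\to Y$,

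$$\frac{\mathcal B(\mathcal U)}{\sqrt{12}}\le\mathcal C(\mathcal U)\le C\bar\kappa\,\mathcal B(\mathcal U),\qquad \frac{\mathcal G(\mathcal U)}{\sqrt{12}}\le\mathcal C_0(\mathcal U)\le C\bar\kappa\,\mathcal G(\mathcal U).$$

*Proof.* The lower bounds follow from Lemma 2. If $\mathcal B(\mathcal U)=0$, every map vanishes, so assume $\mathcal B(\mathcal U)=1$. Apply Proposition 7 to the seminorm $\sup_U\|Ux\|$. With $\Lambda=C\bar\kappa$, each $U\in\mathcal U$ satisfies

$$\min_\mu\ \max_{Q\in\mathcal K(\mathcal E)}\int\big(\Lambda^2\langle x,Qx\rangle-\|Ux\|^2\big)\,d\mu(x)\ge0,$$

where $\mu$ ranges over probability measures on the unit sphere. Both sets are compact and convex, and the integral is affine and continuous in each argument. The minimax theorem gives one $Q_U$ that works for all $\mu$. Point masses then give Eq. (6). The Gaussian case is identical. □

**Theorem 9 (Vector-valued Bernoulli theorem).** Under the hypotheses of Theorem 8, each $U\in\mathcal U$ is a sum $V_U+W_U$ of linear maps with values in the range of $U$, such that

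$$\operatorname{amp}(\{W_U\})+\mathcal G(\{V_U\})\le C\bar\kappa\,\mathcal B(\mathcal U).$$

Conversely, every such splitting satisfies $\mathcal B(\mathcal U)\le\operatorname{amp}(\{W_U\})+\sqrt{\pi/2}\,\mathcal G(\{V_U\})$.

*Proof.* Take Eq. (6) with $\Lambda\le C\bar\kappa\mathcal B(\mathcal U)$. Averaging $Q=Q_U$ with $I/p_{\mathbb R^N}$ makes it invertible and multiplies $\Lambda$ by at most $\sqrt2$. Write $Q=D+M$, where $D$ collects the terms $e_ie_i^\top$ and $M$ the terms $P_E/p_E$. Define

$$W_U=UQ^{-1}D,\qquad V_U=UQ^{-1}M.$$

Since $0\preceq D\preceq Q$, we have $DQ^{-1}D\preceq D$, and likewise $MQ^{-1}M\preceq M$. Hence

$$\|W_Ux\|^2\le\Lambda^2\langle x,Dx\rangle\le\Lambda^2\|x\|_\infty^2,\qquad \|V_Ux\|^2\le\Lambda^2\max_E|P_Ex|^2/p_E.$$

Lemma 2 gives the first assertion. The converse is the triangle inequality together with fact (F2) of Appendix A. □

Kwapień's problem asks whether a convergent series $\sum\varepsilon_iu_i$ in a normed space admits a splitting $u_i=v_i+w_i$ in that space with

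$$\mathbb E\Big\|\sum g_iv_i\Big\|+\sup_{\pm}\Big\|\sum\pm w_i\Big\|\le L\,\mathbb E\Big\|\sum\varepsilon_iu_i\Big\|.$$

For finite sums in $\ell_\infty(I;Y)$, with any index set $I$, Theorem 9 applied to $U_ax=\sum_ix_iu_i(a)$ gives $L=C\bar\kappa$. An almost surely convergent series converges in $L_1$. It can thus be cut into finite blocks whose expected norms sum to at most twice its own, and each block can be split separately.

**Random covariances.** For Euclidean outputs, Eq. (6) is the matrix inequality $U^\top U\preceq\Lambda^2Q_U$. It can be tested against matrices of any rank.

**Corollary 10 (Semidefinite comparison).** Let $\Sigma$ satisfy Eq. (4), and let $\mathcal S$ be a bounded nonempty set of positive semidefinite matrices. Then

$$\mathbb E\sup_{A\in\mathcal S}\operatorname{tr}A\Sigma\le C\,\mathbb E\sup_{A\in\mathcal S}\langle g,Ag\rangle .$$

If also $\Sigma_{ii}\le1$ almost surely for all $i$, then $g$ may be replaced by $\varepsilon$.

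*Proof.* Apply Theorem 8 to $\{A^{1/2}:A\in\mathcal S\}$. Take the trace against $\Sigma$, and use Lemma 2 and Jensen's inequality. □

**Symmetric reads.** The coordinate terms are the only difference between $\mathcal C$ and $\mathcal C_0$, and symmetry spreads them out.

**Corollary 11 (Gaussianization).** In Theorem 8, suppose that a group of signed coordinate permutations preserves each function $x\mapsto\|Ux\|$. Suppose it has $n$ orbits on the coordinates, each of size at least $d$. Then

$$\mathcal G(\mathcal U)\le C\bar\kappa\big(1+\sqrt{\log n/d}\big)\,\mathcal B(\mathcal U).$$

*Proof.* Average Eq. (6) over the group elements $\pi$. With $O$ ranging over the orbits,

$$\sup_U\|Ux\|^2\le\Lambda^2\Big(\max_O\frac1{|O|}\sum_{i\in O}x_i^2+\operatorname*{avg}_\pi\max_E\frac{|P_E\pi x|^2}{p_E}\Big).$$

At $x=g$, the square root of the first term has mean at most $1+\sqrt{2\log n/d}$, by (F3). The second term has mean at most $12$. □

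This recovers the Euclidean comparison in Corollary 8 of Anonymous (2027). With one grid per token, it also covers batches of queries whose outputs are measured in an entrywise $\ell_p$ norm or a Schatten $p$-norm, $1\le p\le2$.

**Sharpness.**

**Theorem 12 (The exponent 2 is sharp).**

(a) If $\mathcal C(\{U\})\le\Lambda\,\mathcal B(\{U\})$ for all $N$ and all $U:\mathbb R^N\to Y$, then $\kappa(Y)\le\sqrt{\pi/2}\,\Lambda$.

(b) Let $2<q<\infty$ and let $n$ be a power of two. There are an $n$-dimensional subspace $Y_n\subset\ell_q^{2n}$ and a finite family $\mathcal U$ of maps onto $Y_n$ such that every splitting $U=V_U+W_U$ into linear maps to $Y_n$ satisfies

$$\operatorname{amp}(\{W_U\})+\mathcal G(\{V_U\})\ge c\,q^{-1/2}\,n^{\frac14-\frac1{2q}}\,\mathcal B(\mathcal U).$$

*The construction.* The norm of $Y_n$ combines the $\ell_q$ norms in the standard and Hadamard bases, and each read returns one of many blocks. Either $V_U$ or $W_U$ carries half the trace of the identity on that block. The standard basis detects the first case and the Hadamard basis detects the second (Appendix E). □

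By (a), the constant in Theorem 8 is optimal up to the factor $\log(2\kappa)$. By (b), no single constant gives the splitting in all normed spaces. Part (b) and the Maurey–Pisier theorem also show that a Banach space with the range-preserving splitting of Theorem 9 has cotype $q$ for every $q>2$.

## 6 Discussion

For cotype 2 outputs, boundedness and Gaussian cancellation account for the uniform error of stochastic rounding, whatever the spacings and the linear reads. The tensor form of a single attention head is not needed.

The results have three limits. The catalogue comes from an existence argument with large constants, and we give no efficient way to find it. The reads must be linear, so key rounding is covered only to first order. Finally, Theorem 12(b) concerns subspaces of $\ell_q$. We do not know whether the splitting holds when its parts may take values anywhere in $\ell_q$, $2<q<\infty$.

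**Takeaway**

- **Linear splitting.** The Bernoulli theorem holds for families of maps into any space of cotype 2.
- **One union bound.** For these families, a catalogue of subspaces and the coordinate bound determine the order of the uniform error.
- **Cotype 2 is the boundary.** Quadratic domination is equivalent to it, and cotype $q>2$ does not suffice for the splitting.

## REPRODUCIBILITY AND AI USE STATEMENT

Appendix A states the external results, and Appendices B to E contain the remaining proofs. No numerical computation is used. This paper was written by an AI system.

## A External results used in the proofs

For nonempty $T\subset\mathbb R^N$, let $\omega(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$. Let $B_1$ and $B_2$ be the unit balls of $\ell_1^N$ and $\ell_2^N$.

**Bernoulli theorem** (Bednorz & Latała, 2014, Theorem 1.1). There is an absolute constant $L$ such that $\mathbb E\sup_{t\in K}\langle\varepsilon,t\rangle\le1$ implies $K\subset LB_1+T$ for some $T$ with $\omega(T)\le L$.

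**Majorizing measure theorem** (Talagrand, 2021, Theorem 2.10.1). For bounded $T$ there are sets $\mathcal N_\ell$ of at most $2^{2^\ell}$ points with $\sum_{\ell\ge0}2^{\ell/2}\operatorname{dist}(t,\mathcal N_\ell)\le C\omega(T)$ for all $t\in T$.

**Sudakov–Fernique inequality.** If two centered separable Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(X'_s-X'_t)^2$ for all $s,t$, then $\mathbb E\sup X_t\le\mathbb E\sup X'_t$.

**Hypercontractivity** (Nelson, 1973). For $|s|\le1$, put $\mathsf T_sf(\eta)=\mathbb E_\xi f(s\eta+\sqrt{1-s^2}\,\xi)$. This operator multiplies the Hermite component of degree $n$ by $s^n$. If $1<a\le b$ and $s^2\le(a-1)/(b-1)$, then $\|\mathsf T_sf\|_{L_b}\le\|f\|_{L_a}$.

**Maurey–Pisier theorem** (used only in the remark after Theorem 12). An infinite-dimensional Banach space contains almost isometric copies of every $\ell_{q_0}^n$, where $q_0\in[2,\infty]$ is the infimum of its cotypes.

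We also use three standard facts.

- **(F1)** $\mathbb E|\rho\eta|^4\le3\|\rho\|_{\rm HS}^4$, and hence $\|\rho\|_{\rm HS}\le\sqrt3\,\mathbb E|\rho\eta|$. Similarly $|t|\le\sqrt3\,\mathbb E|\langle t,X\rangle|$ for $X\in\{\varepsilon,g\}$.
- **(F2)** $\mathbb E\|\varepsilon\|\le\sqrt{\pi/2}\,\mathbb E\|g\|$ for every seminorm.
- **(F3)** If $f_1,\dots,f_b$ are $\lambda$-Lipschitz, then $\mathbb E\max_af_a(g)\le\max_a\mathbb Ef_a(g)+\lambda\sqrt{2\log b}$.

## B Proofs for the first reduction

### B.1 Proof of Lemma 3

Write $\mathsf T=\mathsf T_{1/2}$, $\delta=\delta(f)$ and $F_j=f(\eta_j^+)+f(\eta_j^-)$.

*The median improves integrability.* At least three of the $F_j$ satisfy $|F_j|\ge|\tilde f|$. Therefore

$$\tilde f^2\le\sum_{|S|=3}\ \prod_{j\in S}|F_j|^{2/3}.$$

Given $\eta$, the $F_j$ are independent, and $\mathbb E[|F_j|^{2/3}\mid\eta]\le2\mathsf T(|f|^{2/3})$. There are ten sets $S$. Hypercontractivity from $L_{3/2}$ to $L_3$ gives

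$$\mathbb E\tilde f^2\le80\,\big\|\mathsf T(|f|^{2/3})\big\|_{L_3}^3\le80\,\|f\|_{L_1}^2. \tag{7}$$

*A small defect forces closeness to a linear function.* Let $\langle v,\cdot\rangle$ be a linear function nearest to $f$ in $L_1$. Its $L_1$ norm is at most $2\|f\|_{L_1}$, so $|v|\le3\|f\|_{L_1}$. Subtracting it from $f$ subtracts $\langle v,\eta\rangle$ from $\tilde f$ and leaves $\delta$ unchanged. We may therefore assume $v=0$. Then $\mu=\|f\|_{L_1}$ is the distance from $f$ to the linear functions, and by Eq. (7) it suffices to prove $\mu\le C\delta$.

Put $\phi=\mathbb E[\tilde f\mid\eta]$ and $u=\phi-2\mathsf T\phi$. Eq. (7) gives $\|\phi\|_{L_2}\le9\mu$. Since $|\tilde f-f(\eta)|\le\sum_j|F_j-f(\eta)|$, we have $\|\phi-f\|_{L_1}\le5\delta$. Jensen's inequality gives $\|f-2\mathsf Tf\|_{L_1}\le\delta$. The operator $I-2\mathsf T$ has norm at most $3$ on $L_1$, and its eigenvalues $1-2^{1-n}$ lie in $[-1,1]$. Thus

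$$\|u\|_{L_1}\le16\delta,\qquad\|u\|_{L_2}\le9\mu.$$

Let $\phi_1$ be the degree-one component of $\phi$, which is linear. Comparing Hermite components shows that

$$\phi-\phi_1=u+\mathsf A\mathsf Tu,$$

where $\mathsf A$ multiplies degree $n\ne1$ by $2/(1-2^{1-n})$ and annihilates degree one. The norm of $\mathsf A$ on $L_2$ is $4$. Hypercontractivity and Hölder's inequality give

$$\|\mathsf Tu\|_{L_2}\le\|u\|_{L_{4/3}}\le\big(\|u\|_{L_1}\|u\|_{L_2}\big)^{1/2}\le12\sqrt{\delta\mu}.$$

Consequently $\mu\le\|f-\phi_1\|_{L_1}\le21\delta+48\sqrt{\delta\mu}$, which implies $\mu\le2500\,\delta$. □

### B.2 Proof of Proposition 4

*The scalar decomposition.* Let $K$ be the unit ball of $\|\cdot\|_*$. The Bernoulli theorem gives $K\subset LB_1+T$ with $\omega(T)\le L$. Since $0\in K$, the set $T$ contains a point of Euclidean norm at most $L$. The compact symmetric convex set $G=\overline{\operatorname{conv}}(T\cup-T)$ therefore has $\omega(G)\le3L$.

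Every $t\in\mathbb R^N$ is now a sum $x+z$ with $\|x\|_1\le L\|t\|_*$ and $z\in\|t\|_*G$. Choosing $z$ of least Euclidean norm makes this decomposition Borel. In the Gaussian case, take $G=K$ and $x=0$.

*The lists.* Taking medians and absolute values coordinatewise, put

$$G_1=\{\operatorname{median}(y_1,\dots,y_5):y_j\in G\},\qquad G_2=\overline{\operatorname{conv}}\{(|y_i|)_{i\le N}:y\in G\}.$$

The median is 1-Lipschitz on Euclidean $\mathbb R^5$. Comparison with the process $\sum_j\langle g_j,y_j\rangle$, for independent $g_j$, gives $\omega(G_1)\le5\omega(G)$. Likewise $\omega(G_2)\le\omega(G)$. Both sets contain $0$, so $\omega(G_1\cup3G_2)\le C$. Choose sets $\mathcal N_\ell$ of at most $2^{2^\ell}$ points with

$$\sum_\ell2^{\ell/2}\operatorname{dist}(y,\mathcal N_\ell)\le C\qquad(y\in G_1\cup3G_2). \tag{8}$$

Let $A_\ell(y)$ index the $\min\{2^\ell,N\}$ coordinates of $y$ that are largest in absolute value, with ties broken in a fixed way. Define

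$$\mathcal F_\ell=\big\{\mathbb Ry+\operatorname{span}\{e_i:i\in A_\ell(y')\}:\ y,y'\in\mathcal N_\ell\big\}.$$

This is a $2^{\ell+1}$-list, and it depends only on the norm.

*The splitting of $\tau$.* Decompose $\tau\eta=x(\eta)+z(\eta)$ as above. Then $\sum_i\|x_i\|_{L_1}\le L$. Apply Lemma 3 to each $x_i$, and let $\alpha_i$ be the resulting vector. Thus $\sum_i|\alpha_i|\le3L$, and $\alpha=0$ in the Gaussian case.

Put $\rho=\tau-\alpha$. By (F1), $|t|\le\sqrt3\|t\|_*$ for all $t$, so $\|\tau\|_{\rm HS}\le3$ and $\|\rho\|_{\rm HS}\le C$.

Since $x_i+z_i$ is linear, we have $\tilde x+\tilde z=\tau\eta$ and $\delta(x_i)=\delta(z_i)=:\delta_i$. Hence

$$\rho\eta=\tilde z+\zeta,\qquad \zeta=\tilde x-\alpha\eta,\qquad \mathbb E\zeta_i^2\le C\delta_i^2. \tag{9}$$

We record three properties of $\tilde z$ and $\delta=(\delta_i)_{i\le N}$.

1. Put $S=\sum_{j,\pm}\|\tau\eta_j^\pm\|_*$, so that $\mathbb ES=10$ and $S>0$ almost surely. Each $z(\eta_j^+)+z(\eta_j^-)$ lies in $SG$. Hence $\tilde z/S\in G_1$.
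2. The vector $z(\eta)-z(\eta_1^+)-z(\eta_1^-)$ lies in $S'G$ for a nonnegative variable $S'$ of mean $3$. Averaging its coordinatewise absolute value gives $\delta\in3G_2$.
3. Computing the defects from $x$ instead gives $\|\delta\|_1\le3L$.

*The chaining sum.* Choose $y\in\mathcal N_\ell$ nearest to $\tilde z/S$, and $y'\in\mathcal N_\ell$ nearest to $\delta$. The set $A=A_\ell(y')$ is deterministic, so Eq. (9) gives

$$\mathbb E\,d(\rho\eta,\mathcal F_\ell)\le\mathbb E\big[S\operatorname{dist}(\tilde z/S,\mathcal N_\ell)\big]+C\,|\delta\mathbf 1_{A^c}|.$$

Let $s_\ell$ denote the Euclidean distance to the vectors with at most $2^\ell$ nonzero coordinates. Then

$$|\delta\mathbf 1_{A^c}|\le|\delta-y'|+s_\ell(y')\le2\operatorname{dist}(\delta,\mathcal N_\ell)+s_\ell(\delta).$$

Let $\delta^*$ be the nonincreasing rearrangement of $\delta$, extended by zeros. Grouping its entries into dyadic blocks gives $s_\ell(\delta)\le\sum_{j\ge\ell}2^{j/2}\delta^*_{2^j}$. Therefore

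$$\sum_\ell2^{\ell/2}s_\ell(\delta)\le4\sum_j2^j\delta^*_{2^j}\le8\|\delta\|_1 .$$

Eq. (8) and properties 1–3 now prove Eq. (5). □

## C Proofs for the second reduction

### C.1 Proof of Lemma 5

Put $r=512$ and $\epsilon=r^{-3}$. By homogeneity we may assume $\|\rho\|_{\rm HS}=1$. The claim is trivial when $\mathbb E\,d(\rho\eta,\mathcal F)>\epsilon$, provided $C_0\ge1/\epsilon$. In the remaining case we show that the minimum is at most $\frac12$.

Choose a subspace $H$ containing all members of $\mathcal F$, of dimension $m$ with $1\le m\le pe^p$. Call a matrix $\rho$ *admissible* if its columns lie in $H$, $\|\rho\|_{\rm HS}\le1$ and $\mathbb E\,d(\rho\eta,\mathcal F)\le\epsilon$. In Steps 1–3 we work inside $H$, and $g$ is standard Gaussian in $H$.

*Step 1: a subspace attached to each point.* Let $K=\operatorname{conv}\bigcup_{F\in\mathcal F}(F\cap rB_2)$. By (F3),

$$\omega(K)=r\,\mathbb E\max_F|P_Fg|\le3r\sqrt p .$$

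The nearest-point map $\Pi$ onto $K$ is 1-Lipschitz and is the gradient of a convex function. Its Jacobian $J(y)$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq J(y)\preceq I$. Let $E(y)$ be spanned by the eigenvectors with eigenvalue at least $\frac12$. Then

$$\dim E(y)\le2\operatorname{tr}J(y),\qquad P_{E(y)^\perp}\preceq2\,(I-J(y)). \tag{10}$$

*Step 2: a noisy sample gives a good subspace.* Fix an admissible $\rho$. Put $t=\rho\eta$, $\sigma=\epsilon/\sqrt p$ and $y=t+\sigma g$, with $g$ independent of $\eta$. Expanding $|y-\Pi y|^2\le|y-\Pi t|^2$ gives

$$|t-\Pi y|^2\le|t-\Pi t|^2+2\sigma\langle g,\Pi y-\Pi t\rangle .$$

If $|t|\le r$, then $|t-\Pi t|^2\le d(t,\mathcal F)^2\le r\,d(t,\mathcal F)$. Otherwise $|t-\Pi t|^2\le|t|^2\le|t|^4/r^2$. Using (F1) and $\mathbb E\langle g,\Pi t\rangle=0$,

$$\mathbb E|t-\Pi y|^2\le r\epsilon+3r^{-2}+6r\epsilon=10r^{-2}.$$

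The law of $y$ has a density, so $J(y)$ is defined almost surely. Gaussian integration by parts, first in $g$ and then in $\eta$, gives

$$\sigma\,\mathbb E\operatorname{tr}J(y)=\mathbb E\langle g,\Pi y\rangle\le3r\sqrt p,\qquad \mathbb E\operatorname{tr}\big(\rho^\top(I-J(y))\rho\big)=\mathbb E\langle t,t-\Pi y\rangle\le4/r .$$

By Eq. (10), $\mathbb E\dim E(y)\le6r^4p$ and $\mathbb E\|P_{E(y)^\perp}\rho\|_{\rm HS}^2\le1/64$. Markov's inequality shows that, with probability at least $\frac12$, the point $y$ lies in

$$\Omega_\rho=\big\{y:\ \dim E(y)\le24r^4p,\ \ \|P_{E(y)^\perp}\rho\|_{\rm HS}\le\tfrac14\big\}.$$

*Step 3: pure noise does so with probability $e^{-O(p)}$.* Since $\Pr\{|t|>2\}\le\frac14$, some fixed $t_0$ with $|t_0|\le2$ satisfies $\Pr\{t_0+\sigma g\in\Omega_\rho\}\ge\frac14$. The density of $t_0+\sigma g$ relative to $\sigma g$ has second moment $e^{|t_0|^2/\sigma^2}$. By the Cauchy–Schwarz inequality,

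$$\Pr\{\sigma g\in\Omega_\rho\}\ge\pi_0:=\tfrac1{16}e^{-4r^6p}.$$

*Step 4: one list for all matrices.* The set of admissible matrices with $m$ columns contains a $\frac18$-net of itself, in Hilbert–Schmidt norm, with at most $17^{m^2}$ elements. Draw $\lceil3m^2/\pi_0\rceil$ independent copies of $\sigma g$. The probability that, for some net element $\rho$, all of them miss $\Omega_\rho$ is at most $17^{m^2}e^{-3m^2}<1$.

Fix a successful draw. Let $\mathcal F^\sharp$ consist of the resulting subspaces $E(\sigma g)$ that have dimension at most $24r^4p$. It is nonempty because $0$ is admissible, and it is a $C_0p$-list because $m\le pe^p$. Every admissible $\rho$ with $m$ columns has $\|P_{E^\perp}\rho\|_{\rm HS}\le\frac38$ for some $E\in\mathcal F^\sharp$. Both admissibility and this conclusion depend only on $\rho\rho^\top$, so the number of columns is irrelevant.

Finally, let $\rho\in\mathbb R^{N\times k}$ satisfy $\|\rho\|_{\rm HS}=1$ and $\mathbb E\,d(\rho\eta,\mathcal F)\le\epsilon$. Then $P_H\rho$ is admissible, and (F1) gives $\|P_{H^\perp}\rho\|_{\rm HS}\le\sqrt3\,\epsilon\le\frac18$. The minimum is therefore at most $\frac38+\frac18$. □

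### C.2 Proof of Proposition 6

Take the lists $\mathcal F_\ell$ of Proposition 4, and let $\ell_*$ be the least $\ell\ge0$ with $2^\ell\ge N$. Put $\mathcal L_{-1}=\{\{0\}\}$ and $\mathcal L_{\ell_*}=\{\mathbb R^N\}$. For $0\le\ell<\ell_*$, put

$$\mathcal L_\ell=\big\{E+E':\ E\in\mathcal L_{\ell-1},\ E'\in(P_{E^\perp}\mathcal F_\ell)^\sharp\big\},$$

where $P_{E^\perp}\mathcal F_\ell$ is the list of images of the members of $\mathcal F_\ell$. By induction, $\mathcal L_\ell$ is a $p_\ell$-list with $p_\ell=C_02^{\ell+2}$.

Let $\mathcal E$ be the union of these lists over $0\le\ell\le\ell_*$. Give each subspace the price $2p_\ell$, for the first $\ell\ge0$ at which it occurs. Then $\sum_Ee^{-p_E}\le\sum_\ell e^{-p_\ell}\le1$, so $\mathcal E$ is a catalogue.

Let $\mathbb E\|\tau\eta\|_*=1$, and write $\tau=\alpha+\rho$ as in Proposition 4. Apply Lemma 5 successively to $P_{E_{\ell-1}^\perp}\rho$, noting that projections do not increase distances. This gives nested subspaces $E_\ell\in\mathcal L_\ell$ whose residuals $b_\ell=\|P_{E_\ell^\perp}\rho\|_{\rm HS}$ satisfy

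$$b_{-1}=\|\rho\|_{\rm HS},\qquad b_\ell\le\tfrac12b_{\ell-1}+C_0\,\mathbb E\,d(\rho\eta,\mathcal F_\ell),\qquad b_{\ell_*}=0 .$$

Multiply by $2^{\ell/2}$ and sum. Since $\sqrt2/2<1$, Eq. (5) gives $\sum_{\ell=0}^{\ell_*}2^{\ell/2}b_{\ell-1}\le C$.

Now $\rho=\sum_\ell(P_{E_\ell}-P_{E_{\ell-1}})\rho$. The $\ell$-th term has columns in $E_\ell$ and Hilbert–Schmidt norm at most $b_{\ell-1}$. For $w\in\mathbb R^{N\times k}$ with rows $w_i$, it follows that

$$\operatorname{tr}\tau^\top w\le\sum_i|\alpha_i||w_i|+\sum_\ell b_{\ell-1}\|P_{E_\ell}w\|_{\rm HS}\le C\,[w\eta]_{\mathcal E}.$$

The last step uses $|w_i|\le[w\eta]_{\mathcal E}$ and $\|P_{E_\ell}w\|_{\rm HS}\le\sqrt{2p_\ell}\,[w\eta]_{\mathcal E}$. In the Gaussian version $\alpha=0$, and only the second bound is needed.

Thus $\tau\eta\mapsto\operatorname{tr}\tau^\top w$ is a functional of norm at most $C[w\eta]_{\mathcal E}$ on the linear functions in Gaussian $L_1(\mathbb R^k;(\mathbb R^N,\|\cdot\|_*))$. Extend it by the Hahn–Banach theorem. The extension is represented by some $Z$ with $\|Z\|\le C[w\eta]_{\mathcal E}$ almost surely. The identity $\mathbb E\langle Z,\tau\eta\rangle=\operatorname{tr}\tau^\top w$ for all $\tau$ says that $\mathbb E[Z\eta^\top]=w$. □

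## D Proof for the third reduction

We prove Proposition 7. The Gaussian version has the same proof.

*A sequence of catalogues.* Let $\mathcal E_0=\{\mathbb R^N\}$ with price $N$, and abbreviate $[\cdot]_{\mathcal E_j}$ to $[\cdot]_j$. By Lemma 2, the norm $\max\{\|x\|,[x]_j\}$ has mean at most $1+\sqrt{12}<5$ at $x=\varepsilon$. Apply Proposition 6 to one fifth of this norm, and call the resulting catalogue $\mathcal E_{j+1}$. Every $w$ with $[w\eta]_{j+1}\le1$ then has a lifting $Z$ with

$$\mathbb E[Z\eta^\top]=w,\qquad \|Z\|\le C_1\ \text{almost surely},\qquad [Z]_j\le C_1 . \tag{11}$$

The constant $C_1$ does not depend on $j$, and the catalogues do not depend on $U$ or $Y$.

Fix $U$. Let $\Lambda_j$ be the least constant such that

$$\Big(\sum_r\|Uw^{(r)}\|^2\Big)^{1/2}\le\Lambda_j\,[w\eta]_j$$

for all matrices $w$ with columns $w^{(r)}$. Then

$$\big(\mathbb E\|UX\|^2\big)^{1/2}\le\Lambda_j[X]_j \tag{12}$$

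for every square-integrable $X$. For a simple $X$, take as columns its values multiplied by the square roots of their probabilities. The general case follows by approximation in $L_2$.

Jensen's inequality gives $\|e_i\|\le2$, so $\|x\|\le2\sqrt N|x|$ and $\Lambda_0\le2N$.

*Smoothing.* By Bernstein's inequality, a polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le2m\max_{|s|\le1/2}|P(s)|$. Hence some signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2m$, represents $P\mapsto P'(0)$ on these polynomials.

The operator $\mathsf S=\int\mathsf T_s\,d\nu(s)$ preserves Hermite degree one and annihilates every other degree up to $m$. It multiplies each higher degree by a number of modulus at most $m2^{-m}$.

*The recursion.* Let $[w\eta]_{j+1}\le1$, and take $Z$ from Eq. (11). Its degree-one component is $w\eta$, so $\mathsf SZ=w\eta+R$, where $R$ contains only degrees above $m$. Parseval's identity, applied to $Q^{1/2}Z$ for each $Q\in\mathcal K(\mathcal E_j)$, gives

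$$[R]_j\le m2^{-m}[Z]_j\le C_1m2^{-m}.$$

Each $\mathsf T_s$ is an average, so $\|U\mathsf SZ\|\le2mC_1$ almost surely. Cotype 2 and Eq. (12) now yield

$$\Big(\sum_r\|Uw^{(r)}\|^2\Big)^{1/2}\le\kappa\big(\mathbb E\|Uw\eta\|^2\big)^{1/2}\le2C_1\kappa m+C_1\kappa m2^{-m}\Lambda_j .$$

Choose $m\le C\log(2\kappa)$ with $C_1\kappa m2^{-m}\le\frac12$. Then $\Lambda_{j+1}\le2C_1\kappa m+\frac12\Lambda_j$, and so

$$\Lambda_j\le4C_1\kappa m+2^{-j}\cdot2N .$$

Any $\mathcal E_j$ with $2^j\ge2N$ has the required property. □

## E Sharpness

*Proof of Theorem 12(a).* Given $y_1,\dots,y_N\in Y$, put $Ue_i=y_i$. Every $Q\in\mathcal K(\mathcal E)$ has trace at most one. Summing Eq. (6) over $x=e_i$ gives

$$\sum_i\|y_i\|^2\le\mathcal C(\{U\})^2\le\Lambda^2\mathcal B(\{U\})^2.$$

Fact (F2) and Jensen's inequality finish the proof. □

*Proof of Theorem 12(b).* Put

$$\theta=\tfrac14-\tfrac1{2q},\qquad\beta=n^{-\theta},\qquad A=n^{1/q+\theta}.$$

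Then $\beta\sqrt n=A$ and $\beta A=n^{1/q}$. Let $\mathsf H$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. Let $Y_n$ be $\mathbb R^n$ with the norm $\|(y,\beta\mathsf Hy)\|_q$.

Take $b=\lceil e^{A^2}\rceil$ and $N=bn$. Write $x\in\mathbb R^N$ as $b$ blocks $x_a\in\mathbb R^n$, and put $U_ax=x_a$. By (F2), rotation invariance and (F3),

$$\mathcal B(\mathcal U)\le n^{1/q}+\beta\sqrt{\pi/2}\,\big(\sqrt q\,n^{1/q}+\sqrt{2\log b}\big)\le C\sqrt q\,n^{1/q}.$$

Let $U_a=V_a+W_a$. Denote the restrictions of $V_a$ and $W_a$ to block $a$ by $V_{aa}$ and $W_{aa}$. Their sum is the $n\times n$ identity.

Suppose first that $\operatorname{tr}W_{aa}\ge n/2$ for some $a$. The rows of $\mathsf H$ form an orthonormal basis, so some row $u$ has $\langle u,W_{aa}u\rangle\ge\frac12$. Place the sign vector $\sqrt n\,u$ in block $a$ and zeros elsewhere. This gives $\operatorname{amp}(\{W_a\})\ge\beta\sqrt n/2=A/2$.

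Otherwise every $V_{aa}$ has a diagonal entry at least $\frac12$, say in position $j_a$. Let $\gamma_a$ be coordinate $j_a$ of the block $g_a$, and let $a^*$ maximize $|\gamma_a|$. Condition on the absolute values of all coordinates of $g$, which determine $a^*$, and average over their signs. Only the diagonal term survives, so

$$\mathcal G(\{V_a\})\ge\mathbb E\big[\operatorname{sign}(\gamma_{a^*})\,(V_{a^*}g)_{j_{a^*}}\big]\ge\tfrac12\,\mathbb E\max_{a\le b}|\gamma_a|\ge c\sqrt{\log b}\ge cA .$$

In both cases the splitting costs at least $cA=c\,n^\theta n^{1/q}$. Comparing with the bound on $\mathcal B(\mathcal U)$ proves the claim. □
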